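\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The loop series expansion from a quadratic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The loop series of Chertkov and Chernyak writes the partition function of a
binary graphical model as its Bethe approximation times a finite sum over
subgraphs. Watanabe and Fukumizu showed that this sum is a polynomial with
positive integer coefficients in suitable biases and correlations, and they
expanded the marginals in a similar way.

We give a shorter proof of their theorem. A rescaled spin $y$ satisfies
$y^2=\gamma y+1$, and the polynomials in the theorem are the coefficients left
when the powers of $y$ are reduced by this equation. The reduction expands the
weight of each single configuration. The series for the partition function and
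for all marginals can then be read off, with no parametrization of the beliefs
and no closed formula for the polynomials.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
A Markov random field gives each configuration of variables on a graph a
weight, which is a product of local factors. The total weight is the partition
function $Z$. Since $Z$ and the marginals are hard to compute, they are often
estimated by Loopy Belief Propagation (LBP), whose fixed points yield the Bethe
approximation $Z_B$ \cite{YFW}. The estimates are exact on trees \cite{Pearl},
and their error is known explicitly on graphs with one cycle \cite{Weiss}.

For arbitrary graphs and binary variables, Chertkov and Chernyak
\cite{CC1,CC2} expanded $Z/Z_B$ over the subgraphs having no node of degree
one. Their method of local changes of basis extends to larger alphabets
\cite{Mori} and to tensor networks \cite{Evenbly}. The most elementary
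derivation that we know is due to Sudderth, Wainwright and Willsky \cite{SWW}.
They rewrite the model in terms of the beliefs and multiply out a product over
the edges, obtaining central moments as node weights.

Watanabe and Fukumizu \cite{WF1} found a form of the series in which the node
weights are Fibonacci-type polynomials $f_n$. This form has positive integer
coefficients, and it leads to new graph polynomials. Their first proof uses
graph surgery and a second family of messages. In \cite{WF2} they gave a much
shorter one (see also \cite[section 6.2]{Thesis}). It parametrizes the beliefs
by auxiliary variables $\xi_i$, evaluates a spin sum in closed form, and
matches the result with a closed form of $f_n(\xi_i-\xi_i^{-1})$. A second
identity of this kind gives the marginals.

This note proves the main theorem of \cite{WF2}, theorem 2 there, without these
steps. We keep the idea of multiplying out the edge factors, which belongs to
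\cite{SWW}, and we use standardized spins, which appear in
\cite[lemma 11]{Mori}. The new step is to reduce the powers of each spin by its
quadratic equation \emph{before} summing over configurations. One reduction is
one step of the recursion that defines $f_n$, so there is nothing to evaluate
or to match. Section 3.1 contains the whole proof, and it quotes no earlier
result. The later sections apply it to marginals, factor graphs and graph
polynomials.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bethe approximation and LBP fixed points}
We first fix the notation, which agrees with that of \cite{WF2}.

\subsection{Binary pairwise model}
Let $G=(V,E)$ be a finite simple graph. A node $i$ has neighbor set $N(i)$,
degree $d_i$ and spin $x_i\in\{\pm1\}$. Its degree in an edge set $s\subset E$
is $d_i(s)$. Positive functions $\psi_{ij}$ define the distribution
\[
p(x)=\frac1Z\prod_{ij\in E}\psi_{ij}(x_i,x_j).
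\]
As in \cite{WF2}, factors depending on one spin are absorbed into the
$\psi_{ij}$.

\subsection{Messages and beliefs}
A fixed point of LBP consists of positive functions $m_{(j,i)}(x_j)$, one for
each direction of each edge, such that
\begin{equation}\label{fix}
m_{(j,i)}(x_j)\propto\sum_{x_i}\psi_{ij}(x_i,x_j)
\prod_{k\in N(i)\setminus\{j\}}m_{(i,k)}(x_i).
\end{equation}
Take any fixed point. Its beliefs are the probability distributions $b_i(x_i)$
and $b_{ij}(x_i,x_j)$ given by
\begin{equation}\label{bel}
b_i=\frac1{c_i}\prod_{j\in N(i)}m_{(i,j)},\qquad
b_{ij}=\psi_{ij}\,\frac{b_i}{m_{(i,j)}}\,\frac{b_j}{m_{(j,i)}},
\end{equation}
where $c_i$ is a normalizing constant. The usual definition of $b_{ij}$ has a
constant too. We have made it equal to $1$ by rescaling one of the two messages
on each edge, which affects neither (\ref{fix}) nor any belief. By (\ref{fix}),
$\sum_{x_i}b_{ij}$ is proportional to $b_j$, hence equal to it. So $b_{ij}$ has
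marginals $b_i$ and $b_j$.

Write $\langle\cdot\rangle_i$ and $\langle\cdot\rangle_{ij}$ for averages under
$b_i$ and $b_{ij}$. The Bethe approximation is defined by
\begin{equation}\label{bethe}
\log Z_B:=\sum_{ij\in E}\Big\langle\log\frac{\psi_{ij}}{b_{ij}}\Big\rangle_{ij}
+\sum_{i\in V}(d_i-1)\langle\log b_i\rangle_i .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of the loop series}

\subsection{Expansion of weights and partition functions}
The series involves the polynomials
\[
f_0(z)=1,\qquad f_1(z)=0,\qquad f_{n+2}(z)=zf_{n+1}(z)+f_n(z)
\]
and, with $\sigma_i:=\sqrt{b_i(1)b_i(-1)}$, the numbers
\[
\gamma_i:=\frac{b_i(1)-b_i(-1)}{\sigma_i},\qquad
\beta_{ij}:=\frac{b_{ij}(1,1)b_{ij}(-1,-1)-b_{ij}(1,-1)b_{ij}(-1,1)}
{\sigma_i\sigma_j}.
\]
We begin with two identities for the rescaled spin
\[
y_i:=-\frac{\sigma_i\,x_i}{b_i(x_i)} .
\]

\begin{lem}\label{local}
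For all values of the spins and all $n\ge0$,
\begin{align}
y_i^n&=f_n(\gamma_i)+f_{n+1}(\gamma_i)\,y_i,\label{node}\\
\frac{b_{ij}}{b_ib_j}&=1+\beta_{ij}\,y_iy_j.\label{edge}
\end{align}
\end{lem}
\begin{proof}
The two values $-\sigma_i/b_i(1)$ and $\sigma_i/b_i(-1)$ of $y_i$ have sum
$\gamma_i$ and product $-1$, so
\begin{equation}\label{quad}
y_i^2=\gamma_iy_i+1 .
\end{equation}
Thus multiplication by $y_i$ turns $f_n+f_{n+1}y_i$ into $f_{n+1}+f_{n+2}y_i$.
Starting from $1=f_0+f_1y_i$, we get (\ref{node}).

In the $2\times2$ table $b_{ij}$, let $P$ be the entry at $(x_i,x_j)$, let $S$
be the opposite entry, and let $Q,R$ be the other two. Then
\[
b_{ij}-b_ib_j=P(P+Q+R+S)-(P+Q)(P+R)=PS-QR=\beta_{ij}\sigma_i\sigma_jx_ix_j .
\]
Division by $b_ib_j$ gives (\ref{edge}).
\end{proof}

Next comes the standard product formula for $Z_B$ (compare
\cite[lemma 9]{Mori}), which has no edge factors in our scaling.

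\begin{lem}\label{const}
$Z_B=\prod_{i\in V}c_i$.
\end{lem}
\begin{proof}
By (\ref{bel}),
$\log(\psi_{ij}/b_{ij})=\log(m_{(i,j)}/b_i)+\log(m_{(j,i)}/b_j)$.
Since $b_{ij}$ has marginals $b_i$ and $b_j$, the right side of (\ref{bethe})
splits into one term for each node $i$, namely
\[
\Big\langle\sum_{j\in N(i)}\log\frac{m_{(i,j)}}{b_i}+(d_i-1)\log b_i
\Big\rangle_i=\log c_i .\qedhere
\]
\end{proof}

We can now state the expansion. Formula (\ref{LS}) is theorem 2 of \cite{WF2}.

\begin{thm}\label{main}
Put $w_{i,n}(x_i):=f_n(\gamma_i)\,b_i(x_i)-\sigma_if_{n+1}(\gamma_i)\,x_i$.
For every configuration $x$,
\begin{equation}\label{PW}
Z\,p(x)=Z_B\sum_{s\subset E}\ \prod_{ij\in s}\beta_{ij}
\prod_{i\in V}w_{i,d_i(s)}(x_i).
\end{equation}
In particular,
\begin{equation}\label{LS}
Z=Z_B\sum_{s\subset E}\ \prod_{ij\in s}\beta_{ij}
\prod_{i\in V}f_{d_i(s)}(\gamma_i).
\end{equation}
\end{thm}

The empty set contributes $Z_B$ to (\ref{LS}). Because $f_1=0$, the corrections
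come only from edge sets with no node of degree one, the generalized loops. The
remaining edge sets do appear in (\ref{PW}), where they move weight between
configurations and leave the total unchanged.

\begin{proof}[Proof of theorem \ref{main}]
By (\ref{bel}) and (\ref{edge}),
$\psi_{ij}=m_{(i,j)}m_{(j,i)}(1+\beta_{ij}y_iy_j)$. Multiply over the edges and
use lemma \ref{const}:
\[
Z\,p(x)=\prod_{i\in V}c_ib_i\prod_{ij\in E}(1+\beta_{ij}y_iy_j)
=Z_B\sum_{s\subset E}\ \prod_{ij\in s}\beta_{ij}
\prod_{i\in V}b_i\,y_i^{d_i(s)} .
\]
This is (\ref{PW}), since $b_iy_i^n=w_{i,n}$ by (\ref{node}). Summing over $x$
gives (\ref{LS}), since $\sum_{x_i}b_i(x_i)=1$ and $\sum_{x_i}x_i=0$.
\end{proof}

\subsubsection*{Comparison with earlier proofs}
Lemma \ref{const}, identity (\ref{edge}) and the expansion of the product have
counterparts in \cite{SWW} and \cite{WF2}. They suffice for a series with
unevaluated moments as weights, and for that statement we claim no gain over
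\cite{SWW}. The gain is in reaching the polynomial form (\ref{LS}). The known
passage from moments to this form \cite[section 5.2]{WF1} takes a closed
formula for the moments, solves the recursion for $f_n$, and compares the two
expressions. The proof in \cite{WF2} makes the same comparison in the variables
$\xi_i$. It must also parametrize each $b_{ij}$ and identify the parameters
with $\beta_{ij}$ and $\gamma_i$. Equation (\ref{quad}) replaces all of this,
and it yields the stronger formula (\ref{PW}) at no extra cost.

\subsection{Expansion of marginals}
Marginals need no further lemma: we leave some spins in (\ref{PW}) unsummed.
Let $g_n(z):=zf_n(z)-2f_{n+1}(z)$. These are the polynomials $g_n$ of
\cite{WF2}, because they obey the same recursion as $f_n$ and start with
$g_0=z$, $g_1=-2$. Formula (\ref{bias}) below is theorem 3 there.

\begin{cor}\label{marg}
The marginal of $p$ on any $U\subset V$ satisfies
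\begin{equation}\label{pU}
\frac{Z}{Z_B}\,p_U(x_U)=\sum_{s\subset E}\ \prod_{ij\in s}\beta_{ij}
\prod_{i\in U}w_{i,d_i(s)}(x_i)\prod_{i\notin U}f_{d_i(s)}(\gamma_i).
\end{equation}
For a single node $1\in V$,
\begin{equation}\label{bias}
\frac{Z}{Z_B}\,\frac{p_1(1)-p_1(-1)}{\sigma_1}
=\sum_{s\subset E}g_{d_1(s)}(\gamma_1)\prod_{ij\in s}\beta_{ij}
\prod_{i\ne1}f_{d_i(s)}(\gamma_i).
\end{equation}
\end{cor}
\begin{proof}
Sum (\ref{PW}) over the spins outside $U$. For (\ref{bias}), take $U=\{1\}$ and
note that $w_{1,n}(1)-w_{1,n}(-1)=\sigma_1g_n(\gamma_1)$.
\end{proof}

\subsubsection*{Example}
Suppose that $G$ has exactly one cycle and that node $1$ lies on it. Let $B$ be
the product of the $\beta_{ij}$ along the cycle. Only the empty set and the
cycle contribute to (\ref{LS}), and the same holds for (\ref{pU}) with
$U=\{1\}$. Since $w_{1,0}(x_1)=b_1(x_1)$ and $w_{1,2}(x_1)=b_1(-x_1)$,
\[
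p_1(x_1)=\frac{b_1(x_1)+B\,b_1(-x_1)}{1+B}.
\]
This recovers the single-cycle correction of Weiss \cite{Weiss}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extension to factor graphs}
For factors with more than two spins, only (\ref{edge}) needs a substitute.

\subsection{Model and beliefs}
Let $F$ be a family of nonempty subsets of $V$, and let
$Z\,p(x)=\prod_{\lambda\in F}\psi_\lambda(x_\lambda)$ with $\psi_\lambda\ge0$.
The factor graph has edge set $E_H=\{(i,\lambda): i\in\lambda\in F\}$, and
degrees now refer to this graph. For $s\subset E_H$ put
$I_\lambda(s):=\{i:(i,\lambda)\in s\}$. With the messages from variables to
factors eliminated, a fixed point consists of positive functions
$m_{(i,\lambda)}(x_i)$ such that
\[
m_{(i,\lambda)}\propto\sum_{x_{\lambda\setminus\{i\}}}\psi_\lambda
\prod_{j\in\lambda\setminus\{i\}}\ \prod_{\mu\ni j,\ \mu\ne\lambda}m_{(j,\mu)} .
\]
After one message at each factor is rescaled, the beliefs are
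\begin{equation}\label{belF}
b_i=\frac1{c_i}\prod_{\lambda\ni i}m_{(i,\lambda)},\qquad
b_\lambda=\psi_\lambda\prod_{i\in\lambda}\frac{b_i}{m_{(i,\lambda)}},
\end{equation}
and the fixed point equation says that $b_\lambda$ has marginals $b_i$. Define
\[
\log Z_B:=\sum_{\lambda\in F}
\Big\langle\log\frac{\psi_\lambda}{b_\lambda}\Big\rangle_\lambda
+\sum_{i\in V}(d_i-1)\langle\log b_i\rangle_i ,
\]
where $\langle\cdot\rangle_\lambda$ is the average under $b_\lambda$, taken over
its support. On that support
$\log(\psi_\lambda/b_\lambda)=\sum_{i\in\lambda}\log(m_{(i,\lambda)}/b_i)$, so
the proof of lemma \ref{const} again gives $Z_B=\prod_ic_i$.

\subsection{Expansion of partition functions and marginals}
For $I\subset\lambda$ let
$\beta^\lambda_I:=\langle\prod_{i\in I}(-y_i)\rangle_\lambda$. Then
$\beta^\lambda_\emptyset=1$, and $\beta^\lambda_I=0$ when $|I|=1$.

\begin{thm}\label{factor}
Formulas (\ref{PW})--(\ref{bias}) hold for the factor graph model, with $s$
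running over the subsets of $E_H$ and with $\prod_{ij\in s}\beta_{ij}$ replaced
by $(-1)^{|s|}\prod_{\lambda\in F}\beta^\lambda_{I_\lambda(s)}$.
\end{thm}
\begin{proof}
The number $1+y_i(x_i)y_i(x_i')$ is $0$ if $x_i'\ne x_i$. Otherwise it is
$1+b_i(-x_i)/b_i(x_i)=1/b_i(x_i)$. (This is a form of
\cite[equation (17)]{CC2}.) Hence
\begin{equation}\label{hyper}
\frac{b_\lambda(x_\lambda)}{\prod_{i\in\lambda}b_i(x_i)}
=\sum_{x'_\lambda}b_\lambda(x'_\lambda)
\prod_{i\in\lambda}\big(1+y_i(x_i)y_i(x'_i)\big)
=\sum_{I\subset\lambda}\beta^\lambda_I\prod_{i\in I}\big(-y_i(x_i)\big).
\end{equation}
By (\ref{belF}), $\psi_\lambda$ is this expression times
$\prod_{i\in\lambda}m_{(i,\lambda)}$. Choosing one $I$ for every $\lambda$
amounts to choosing $s\subset E_H$, so
\[
Z\,p(x)=Z_B\sum_{s\subset E_H}(-1)^{|s|}
\prod_{\lambda\in F}\beta^\lambda_{I_\lambda(s)}\prod_{i\in V}b_i\,y_i^{d_i(s)} .
\]
Substitute $b_iy_i^n=w_{i,n}$ and sum over spins as before.
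\end{proof}

This contains theorems 5 and 6 of \cite{WF2}. Indeed, the variable used there
is $\xi_i=\sqrt{b_i(1)/b_i(-1)}$, so $-y_i=x_i\xi_i^{-x_i}$, and the
coefficients $\beta^\lambda_I$ are defined there by the expansion
(\ref{hyper}). They are unique because the monomials $\prod_{i\in I}y_i$ are
linearly independent.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to $\theta_G$}
The reduction (\ref{node}) uses only the quadratic equation, so it applies to
formal variables as well. As a by-product, we obtain short proofs of known
properties \cite{WF2,WF3} of
\[
\theta_G(\beta,\gamma):=\sum_{s\subset E}\beta^{|s|}
\prod_{i\in V}f_{d_i(s)}(\gamma).
\]
In \cite{WF2} the second variable is $\xi$, with $\gamma=\xi-\xi^{-1}$. The
graph may now have multiple edges and loop edges, and a loop edge adds $2$ to
the degree.

Fix $\gamma\in\mathbb C$. Take the polynomial ring over $\mathbb C(\beta)$ in
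variables $y_i$, $i\in V$, modulo the relations $y_i^2=\gamma y_i+1$. The
squarefree monomials form a basis. If $L$ extracts the coefficient of $1$, then
(\ref{node}) gives
\begin{equation}\label{CT}
\theta_G(\beta,\gamma)=L\Big[\prod_{ij\in E}(1+\beta y_iy_j)\Big].
\end{equation}
In counting complexity, node weights obeying the recursion of $f_n$ are known
as generalized Fibonacci gates \cite{CLX}. Their description by an algebra with
a linear form is developed in \cite{Sterling}.

\subsection{Contraction and deletion}
\begin{thm}[\cite{WF2}]
If $e=ij$ is not a loop edge, then
$\theta_G=(1-\beta)\theta_{G\setminus e}+\beta\,\theta_{G/e}$, where
$G\setminus e$ and $G/e$ arise by deleting and by contracting $e$.
\end{thm}
\begin{proof}
Write the factor of $e$ in (\ref{CT}) as $(1-\beta)+\beta(1+y_iy_j)$. The first
part gives $(1-\beta)\theta_{G\setminus e}$. The relations imply
$(1+y_iy_j)(y_i-y_j)=0$, so in the second part we may replace $y_j$ by $y_i$ in
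all other factors. Those factors are then free of $y_j$, so $L$ kills the term
$y_iy_j$, and $\beta\,\theta_{G/e}$ remains.
\end{proof}

\subsection{The case of a double root}
At $\gamma=2\sqrt{-1}$ the quadratic has a double root. The spin sum of
\cite{WF2} is undefined there, since $\xi+\xi^{-1}=0$, but (\ref{CT}) still
holds. Let $\omega_G(\beta):=(1-\beta)^{|V|-|E|}\,\theta_G(\beta,2\sqrt{-1})$.
A matching $M$ is a set of pairwise disjoint non-loop edges, and $V(M)$ is the
set of nodes it covers.

\begin{thm}[\cite{WF3}]\label{match}
\[
\omega_G(\beta)=\sum_{M:\ \mathrm{matching}}(-\beta)^{|M|}
\prod_{i\notin V(M)}\big(1+(d_i-1)\beta\big).
\]
\end{thm}
\begin{proof}
Put $\varepsilon_i:=1+\sqrt{-1}\,y_i$ and $t:=\beta/(1-\beta)$. Then
$\varepsilon_i^2=0$, and $L$ sends every product of distinct $\varepsilon_i$
to $1$. For each edge, including loop edges,
\begin{align*}
1+\beta y_iy_j&=1-\beta(1-\varepsilon_i)(1-\varepsilon_j)\\
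&=(1-\beta)(1+t\varepsilon_i)(1+t\varepsilon_j)
\Big(1-\frac{\beta\,\varepsilon_i\varepsilon_j}{(1-\beta)^2}\Big).
\end{align*}
When the last factors are multiplied out, only matchings survive. Since
$(1+t\varepsilon_i)^{d_i}=1+d_it\varepsilon_i$, formula (\ref{CT}) becomes
\[
\theta_G(\beta,2\sqrt{-1})=(1-\beta)^{|E|}\sum_M
\Big(\frac{-\beta}{(1-\beta)^2}\Big)^{|M|}\prod_{i\notin V(M)}(1+d_it).
\]
It remains to insert $1+d_it=(1+(d_i-1)\beta)/(1-\beta)$.
\end{proof}

In particular $\omega_G\in\mathbb Z[\beta]$, which is theorem 8 of \cite{WF2}.
Theorem 9 there, stated without proof, also follows. Suppose that $G$ has no
loop edge, and let every node choose an incident edge. At $\beta=1$, theorem
\ref{match} is inclusion--exclusion over the edges chosen by both of their
ends. So $\omega_G(1)$ counts the choices in which no edge is chosen twice.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
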